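# Short-Step Methods for the Center of a Polyhedral System: A Sixth-Root Competitive Ratio from Distant Starting Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal X$ be a bounded polyhedral system with $m$ inequalities, and let $N^*$ be the least number of short (Dikin) steps leading from a given interior point to the analytic center. Nesterov and Nemirovski showed that, up to logarithmic terms, the central path loses a factor $O(m^{1/4})$ against this optimum. We present an algorithm that finds an approximate center with $O(m^{1/6}(N^*+\sqrt m\ln m))$ short steps and Newton systems. The central path can be longer than this bound by a factor $\Omega(m^{1/12})$. The bound is optimal up to a constant among local short-step methods, which are guaranteed to see only the inequalities that come within a prescribed multiple of their Dikin ellipsoids. The upper bound extends to weighted centers: the factor $m^{1/6}$ grows by at most the cube root of the logarithm of the weight ratio, and the total weight replaces $m$ in the additive term. For equal weights, a randomized nonlocal variant replaces the factor $m^{1/6}$ by $n^{1/6}\ln^2m$, where $n$ is the dimension. We also derive corresponding bounds on the number of Newton systems for strictly feasible linear inequalities, and for linear programs with a given target value, started near the center.

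**Keywords:** analytic center, w-center, Newton method, central path, Riemannian distance, competitive ratio.

## I. Introduction

Let $\mathcal X=\{x\mid Ax\le b,\ Mx=g\}$ be a bounded system of dimension $n\ge1$ with $m$ inequalities, and let $x^0\in\mathcal X$ satisfy $Ax^0<b$. The *w-center* of $\mathcal X$ is the solution $\hat x$ of

$$P_w:\qquad \text{maximize } F(x)=\sum_{i=1}^m w_i\ln(b_i-A_ix)\quad\text{subject to } Ax<b,\ Mx=g .$$

We scale the positive weights so that $\min_iw_i=1$, and we write $\nu=\sum_iw_i$. Equal weights give the analytic center, and then $\nu=m$.

A *short step* is a move of length at most $1/2$ in the norm defined by $-\nabla^2F$ at the current point. Let $N^*$ be the least number of short steps from $x^0$ to $\hat x$. This is the cost of a method that knows the best route in advance. Up to constants, it is the Riemannian distance studied by Nesterov and Todd [11]. We ask how close to $N^*$ an actual algorithm can come.

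Two kinds of guarantee are known. Vaidya's algorithm [13] for equal weights, and Freund's projective algorithm [6] for arbitrary weights, reach an approximate center in $O(1+F(\hat x)-F(x^0))$ iterations. Path following has better bounds; see Dvurechensky and Nesterov [5] for a recent comparison. In particular, Nesterov and Nemirovski [10] proved that, up to logarithmic terms, the central path is at most $O(\nu^{1/4})$ times longer than a shortest curve. To our knowledge this is the best general guarantee relative to $N^*$.

The algorithm developed here leaves the central path. It repeatedly adds weight to the inequalities whose slacks have already grown, in proportion to the logarithm of their growth. It reaches an approximate center with

$$O\big(m^{1/6}\chi^{1/3}\,(N^*+\sqrt\nu\ln\nu)\big)\tag{1.1}$$

short steps and Newton systems. Here $\chi$ is the number of distinct values of $\lfloor\log_2w_i\rfloor$, so that $\chi\le\min\{m,\,1+\log_2\max_iw_i\}$.

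For equal weights, (1.1) improves on $m^{1/4}N^*$ when $N^*\gg m^{5/12}\ln m$, and it is $O(m^{1/6}N^*)$ when $N^*\ge\sqrt m\ln m$. We show that the central path does not satisfy this bound. We also show that no local short-step method, in the sense of Section V, can improve it by more than a constant factor. Our algorithm is itself local. Hence, for equal weights and distant starting points, the best competitive ratio of local methods is $\Theta(m^{1/6})$.

Several ingredients are borrowed. Each round of the algorithm is an inexact Bregman proximal step [3], and Lemma 3.2 is a form of the three-point argument of Chen and Teboulle [4]. Newton steps within a round are counted as in [6], [13]. Changing weights have been used for other purposes by Atkinson and Vaidya [2], Mądry [8], and Lee and Sidford [7]. Section VII uses Vaidya's volumetric barrier [14]. Allamigeon et al. [1] prove near-optimality against a different benchmark, namely piecewise linear curves that stay near the central path.

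Section II states the algorithm and the main theorem, which is proved in Sections III and IV. Section V gives the lower bound for local methods, and Section VI gives the lower bound for the central path. Section VII treats the dependence on the dimension. Section VIII applies the algorithm to linear inequalities and linear programs, and Section IX discusses the limits of the results.

## II. A Reweighting Algorithm for the w-center

Products, quotients, logarithms and positive parts of vectors are taken componentwise, and $e$ is the vector of ones. For $c\ge e$ we write

$$\langle p,q\rangle=\sum_iw_ip_iq_i,\qquad \|p\|=\langle p,p\rangle^{1/2},\qquad \|p\|_c=\langle cp,p\rangle^{1/2}.$$

Since $w\ge e$, we have $|p_i|\le\|p\|\le\|p\|_c$ and $\|p\|\le\langle e,|p|\rangle$.

Scale the rows so that $b-Ax^0=e$, and identify $x$ with its slack $s=b-Ax$. Then $\mathcal X$ becomes $\mathcal S=\{s\in e+L\mid s\ge0\}$, where $L=\{Ad\mid Md=0\}$. A vector $q$ is *tangent* at $s>0$ if $sq\in L$. A short step replaces $s$ by $s(e+q)$, where $q$ is tangent and $\|q\|\le1/2$. The length of a curve is $\int\|d\ln s\|$.

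The center $\hat s$ is characterized by the orthogonality of $1/\hat s$ to $L$. Therefore

$$\langle 1/\hat s,s\rangle=\nu\quad\text{and}\quad s\le\nu\hat s\qquad\text{for all }s\in\mathcal S.\tag{2.1}$$

Put $\ell=\ln\hat s$ and $D=\|\ell\|$. By (2.1), $\ell_i\ge-\ln\nu$. A short step changes $\ln s$ by at most $1$ in norm, so $D\le N^*$.

The *decrement* at $s$ is the norm of the projection of $e$ onto the tangent vectors. We call $s$ an *approximate center* if its decrement is at most $1/3$. In that case

$$\|\hat s/s-e\|\le1/2.\tag{2.2}$$

Indeed, $q=\hat s/s-e$ is tangent and $\langle s/\hat s,q\rangle=0$. Hence $\|q\|/3\ge\langle e,q\rangle=\sum_iw_iq_i^2/(1+q_i)\ge\|q\|^2/(1+\|q\|)$.

The algorithm applies Newton's method to functions

$$f(s)=\langle c,\ln s\rangle-\langle y,s\rangle,\qquad c\ge e,\quad y\ge0 .$$

Let $\delta=10^{-3}\nu^{-3/2}$. To *solve the Newton system* at $s$ means to find a tangent vector $p$ and a number $\lambda$ such that

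$$|\langle c(e-p)-ys,\,q\rangle|\le\delta(1+\|p\|)\|q\|\ \text{ for all tangent }q,\qquad \lambda\le\|p\|_c\le1.1\lambda.\tag{2.3}$$

One weighted least squares problem gives an exact solution. The tolerance will be used in Section V.

The state of the algorithm is a pair $(s,y)$ of positive vectors with $s\in\mathcal S$. It is updated in rounds.

**A round with parameter $\eta\ge0$.** Set $c=e+\eta$, and solve the Newton system at $s$. If $\lambda>1/5$, set $s\leftarrow s(e+p/(11\lambda))$ and solve again with the same $c$ and $y$. As soon as $\lambda\le1/5$, set $y\leftarrow(e-p)/s$ and end the round.

Each step has norm at most $1/10$, so both the step and its reverse are short. At the end of every round,

$$\|ys-e\|\le.22.\tag{2.4}$$

**Algorithm**

**Step 0.** Set $Q=m^{1/6}\chi^{1/3}$, $W=\ln(80\nu^{3/2})$, and $R=(W+1)\sqrt\nu$.

**Step 1 (Begin a trial).** Set $s=y=e$. If this trial is ever about to exceed $1100\,QR$ Newton systems, go to Step 5.

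**Step 2 (Reweighted rounds).** Perform $J=\lceil36QR\rceil$ rounds. At the beginning of each, set

$$\eta_i=Q\left(\frac1{\sqrt\nu}+\frac1{\sqrt{mw_i}}+\min\Big\{1,\frac{(\ln s_i)_+}{R}\Big\}\right).\tag{2.5}$$

**Step 3 (Uniform rounds).** Perform $\lceil5R\rceil$ rounds with $\eta=e/\sqrt\nu$.

**Step 4 (Test).** Solve the Newton system with $c=e$ and $y=0$. If $\lambda\le1/4$, stop.

**Step 5 (Restart).** Retrace the steps of this trial, double $R$, and go to Step 1.

**Theorem 2.1.** *For every bounded system, all weights, and every interior starting point, the algorithm stops at an approximate center after*

$$O\big(m^{1/6}\chi^{1/3}(D+\sqrt\nu\ln\nu)\big)$$

*Newton systems and short steps, where $D\le N^*$. The implied constant is absolute.*

**Remark 2.1. The role of the weights.** With only the first term of (2.5), exactly solved rounds would follow the central path. The second term matters only for unequal weights. The gain comes from the third term. We will see that progress is governed by the slacks that are farthest below their final values. A slack that has been farthest for some time has already grown, so (2.5) pushes it hard. Delays occur mainly when a new slack becomes the farthest, and the bound $\|\ell\|\le N^*$ limits how often this happens.

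## III. Analysis of a Single Round

Consider a round that leads from a pair $(s,y)$ satisfying (2.4) to $(s^+,y^+)$. Let $\omega(t)=\exp(t)-1-t\ge0$.

**Lemma 3.1. (Cost)** *With $\xi=\ln s^+-\ln s$, the number of Newton systems in the round is at most*

$$14+128\Big(\langle\eta,\xi\rangle-\tfrac12\sum_iw_i\,\omega(\xi_i)\Big).$$

**Lemma 3.2. (Progress)** *For all $s',s''\in\mathcal S$,*

$$|\langle cy^+-y,\ s'-s''\rangle|\le2\delta\langle y^+,s'+s''\rangle.\tag{3.1}$$

*If moreover $\eta\ge e/\sqrt\nu$ and $\langle e,\eta\rangle\le3\nu$, then*

$$\langle(e+\eta/2)y^+,s'\rangle\le\langle y,s'\rangle+5\nu.\tag{3.2}$$

**Proof of Lemma 3.1:** Consider a step $q=p/(11\lambda)$, and let $\rho=\|q\|_c\in[1/11,1/10]$. We have $\|p\|_c>1/5$, and $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$. By (2.3), the step increases $f$ by at least

$$\langle cp,q\rangle-\delta(1+\|p\|_c)\rho-\rho^2=\rho\big((1-\delta)\|p\|_c-\delta-\rho\big)\ge1/128 .$$

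Since $f$ is bounded above on $\mathcal S$, the round ends.

Write $ys=e-\pi$ and $r=s^+/s$. The total increase of $f$ equals

$$\langle\eta,\xi\rangle-\tfrac12\sum_iw_i\omega(\xi_i)+\tfrac12\sum_iw_i\big(\ln r_i-(1-2\pi_i)(r_i-1)\big).$$

For $|t|\le1/2$, the maximum over $r>0$ of $\ln r-(1-t)(r-1)$ is $-\ln(1-t)-t\le t^2$. So the last term is at most $2\|\pi\|^2<.1$. The round solves one more system than it takes steps, and the bound follows. ■

**Proof of Lemma 3.2:** Apply (2.3) to the last system of the round, with $q=(s'-s'')/s^+$. The left side of (3.1) is then at most $1.22\,\delta\langle1/s^+,s'+s''\rangle$. Since $1/s^+\le y^+/.78$, this proves (3.1).

Now take $s''=s^+$, and discard the term $-\langle y,s^+\rangle$. This gives

$$\langle(c-2\delta e)y^+,s'\rangle\le\langle y,s'\rangle+1.22\langle c+2\delta e,e\rangle\le\langle y,s'\rangle+5\nu .$$

Since $2\delta e\le\eta/2$, we obtain (3.2). ■

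## IV. Complexity of the Algorithm

Call $R$ *adequate* if $R\ge R^*=D+(W+1)\sqrt\nu$. Theorem 2.1 rests on two lemmas.

**Lemma 4.1.** *If $R$ is adequate, Step 2 uses at most $838\,QR$ Newton systems and ends with $\langle y,\hat s\rangle\le\exp W$.*

**Lemma 4.2.** *If $R$ is adequate and Step 3 begins with $\langle y,\hat s\rangle\le\exp W$, then Step 3 uses at most $212R$ Newton systems and ends with decrement at most $.24$.*

**Proof of Theorem 2.1:** By (2.3), the vector $p$ in Step 4 lies within $\delta(1+\|p\|)$ of the projection of $e$. Hence the test accepts only approximate centers, and it accepts every point with decrement at most $.24$. By the two lemmas, a trial with adequate $R$ stays within its budget and is accepted. The values of $R$ that are tried sum to at most $4R^*$. So there are at most $4400\,QR^*$ systems, and at most twice as many steps. ■

For the rest of this section $R$ is adequate. Let $(s^j,y^j)$ be the state after $j$ rounds of Step 2, let $u^j=\ln s^j$, and let $\eta^j$ be the parameter of the next round. Define

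$$a=\ell+We,\qquad G_j=\langle y^j,\hat s\rangle,\qquad\Lambda_j=\ln G_j,\qquad Y=10\nu^{3/2},$$

so that $\exp W=8Y$. By (2.1), $a>0$ and $u^j\le a$. Also $\|a\|\le R$, so the minimum in (2.5) equals $(u^j_i)_+/R$. Each of the three vectors inside the parentheses of (2.5) has norm at most $1$, and $1\le Q\le\sqrt\nu$. Hence

$$\eta^j\ge Q\big(e/\sqrt\nu+(u^j)_+/R\big),\qquad\langle e,\eta^j\rangle\le3\nu.\tag{4.1}$$

By (3.2), for $s'\in\mathcal S$ and $Z\ge Y$, the inequality $\langle y^j,s'\rangle\le Z$ persists once it holds. In particular $\langle y^j,e\rangle\le Y$ for all $j$, which implies $\Lambda_j<\max_ia_i$. Likewise, $\Lambda_j\le W$ persists once it holds.

**Proposition 4.1.** *Suppose $\Lambda_j>W$ and $G_{j+1}>G_j/2$. Define the probability vector $\mu_i=w_iy_i^{j+1}\hat s_i/G_{j+1}$, and put $\bar\eta=\sum_i\mu_i\eta^j_i$. Then:*

*(i) $\Lambda_j-\Lambda_{j+1}\ge\ln(1+3\bar\eta/8)$;*

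*(ii) the indices with $a_i>\Lambda_j$ have $\mu$-mass at least $3/4$;*

*(iii) $1/\sqrt\nu+(u_i^j)_+/R\ge(a_i-\Lambda_j)/R$ for every $i$.*

**Proof:** We have $G_{j+1}>40\nu^{3/2}$ and $\bar\eta\ge1/\sqrt\nu$, so $5\nu\le\bar\eta G_{j+1}/8$. Now (i) follows from (3.2) with $s'=\hat s$.

If $a_i\le\Lambda_j$, then $\hat s_i\le G_j/(8Y)$. As $\langle y^{j+1},e\rangle\le Y$, these indices have mass at most $G_j/(8G_{j+1})\le1/4$. This proves (ii).

Finally, $.78\,\hat s_i/s_i^j\le y_i^j\hat s_i\le G_j$, so $u_i^j\ge a_i-\Lambda_j-(W+1)$. Since $(W+1)/R\le1/\sqrt\nu$, we obtain (iii). ■

Proposition 4.1 and the persistence statements use only (4.1) and $Q\ge1$. We will apply them again in Section VII.

The next inequality is the source of the exponent.

**Proposition 4.2.** *Let $h_1\ge h_2\ge\cdots\ge0$ have finitely many nonzero terms, and let $H=\sum_ih_i^2$. Then*

$$\sum_i\ln(1+h_i-h_{i+1})\le4H^{1/3}.$$

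**Proof:** Put $d_i=h_i-h_{i+1}$. If $H\le1$, the sum is at most $h_1\le H^{1/3}$. Otherwise let $k=\lceil H^{1/3}\rceil\le2H^{1/3}$. The terms with $i>k$ sum to at most $h_{k+1}\le\sqrt{H/k}\le H^{1/3}$.

For $i\le k$ we have $1+d_i\le(k/i)(1+id_i/k)$, and so $\ln(1+d_i)\le\ln(k/i)+id_i/k$. Moreover,

$$\sum_{i\le k}\ln(k/i)\le k,\qquad\sum_{i\le k}id_i\le\sum_{i\le k}h_i\le\sqrt{kH}.$$

Thus the first $k$ terms contribute at most $3H^{1/3}$. ■

For $0\le t<\max_ia_i$, define

$$\phi(t)=\min_{i:\,a_i>t}\big(a_i-t+R/\sqrt{mw_i}\big).$$

**Proposition 4.3.** $\displaystyle\int_0^{\max_ia_i}\frac{dt}{\phi(t)}\le5.04\,Q^2.$

**Proof:** Split the indices into the $\chi$ nonempty classes $C=\{i\mid2^k\le w_i<2^{k+1}\}$. On such a class, $R/\sqrt{mw_i}\ge\beta_C=R/\sqrt{m2^{k+1}}$. Hence

$$\frac1{\phi(t)}\le\sum_C\ \max_{i\in C,\ a_i>t}\frac1{a_i-t+\beta_C},$$

where an empty maximum is zero.

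The integral of the term for $C$ is the sum in Proposition 4.2, formed from the numbers $a_i/\beta_C$, $i\in C$, in decreasing order. Their squares sum to $H_C\le2m\sum_{i\in C}w_ia_i^2/R^2$. Thus $\sum_CH_C\le2m$, and Hölder's inequality gives

$$4\sum_CH_C^{1/3}\le4\chi^{2/3}(2m)^{1/3}\le5.04\,Q^2.\qquad■$$

**Proof of Lemma 4.1:** Suppose $\Lambda_j>W$, and put $\epsilon_j=\frac15\min\{1,Q\phi(\Lambda_j)/R\}$. We claim that $\Lambda_{j+1}\le\Lambda_j-\epsilon_j$. This is clear if $G_{j+1}\le G_j/2$. Otherwise (2.5) and parts (ii) and (iii) of Proposition 4.1 give $\bar\eta\ge\frac34Q\phi(\Lambda_j)/R$, and the claim follows from part (i).

For $t\in[\Lambda_j-\epsilon_j,\Lambda_j]$ we have $\phi(t)\le\phi(\Lambda_j)+\epsilon_j\le\frac65\phi(\Lambda_j)$, because $Q\le R$. Therefore

$$\int_{\Lambda_j-\epsilon_j}^{\Lambda_j}\Big(5+\frac{6R}{Q\phi(t)}\Big)dt\ \ge\ 5\epsilon_j\Big(1+\frac R{Q\phi(\Lambda_j)}\Big)\ \ge\ 1.$$

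These intervals have disjoint interiors and lie in $(0,\max_ia_i)$, where $\max_ia_i\le R$. By Proposition 4.3, the number of rounds that begin with $\Lambda_j>W$ is at most $5R+30.24\,QR<J$. Hence $\Lambda_J\le W$.

To count the systems, consider the convex, nondecreasing function

$$\Psi(u)=Q\Big(\big\langle e/\sqrt\nu+1/\sqrt{mw},\ u\big\rangle+\frac{\|u_+\|^2}{2R}\Big).$$

Its gradient at $u^j$, with respect to $\langle\cdot,\cdot\rangle$, is $\eta^j$. Thus

$$\sum_{j<J}\langle\eta^j,u^{j+1}-u^j\rangle\le\Psi(u^J)-\Psi(0)\le\Psi(a)\le\tfrac52QR.\tag{4.2}$$

By Lemma 3.1, the number of systems is at most $320QR+14J\le838\,QR$. ■

**Proof of Lemma 4.2:** Let $\alpha=1/\sqrt\nu$. When Step 3 begins, (2.4) gives $\ln(\hat s_i/s_i)\le W+1$. So $F$ can increase by at most $\nu(W+1)$, and the terms $\langle\eta,\xi\rangle$ of Lemma 3.1 sum to at most $\alpha\nu(W+1)\le R$. The number of systems is therefore at most $128R+14\lceil5R\rceil\le212R$.

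Let $\Theta(y)=\max\{\langle y,s'-s''\rangle\mid s',s''\in\mathcal S\}$. By (2.1), initially $\Theta(y)\le\nu\exp W$. By (2.4), $\langle y^+,s'\rangle\le\Theta(y^+)+1.22\nu$ for $s'\in\mathcal S$. Thus (3.1) gives

$$(1+\alpha)\Theta(y^+)\le\Theta(y)+4\delta\big(\Theta(y^+)+1.22\nu\big),$$

and hence $(1+\alpha/2)(\Theta(y^+)-.01)\le\Theta(y)-.01$. We have $(1+\alpha/2)^{5R}\ge\exp(2\alpha R)\ge\exp(2W+2)$. So Step 3 ends with $\Theta(y)\le.02$.

Let $q$ be tangent at the final point $s$, with $\|q\|\le1$. Then $s(e+q)\in\mathcal S$, and

$$\langle e,q\rangle=\langle e-ys,q\rangle+\langle y,sq\rangle\le.22+.02.\qquad■$$

## V. Optimality among Local Methods

A method with unrestricted access to the data could compute $\hat x$ before taking any step. A lower bound on the number of steps must therefore restrict information.

Fix $\Gamma\ge1$. Inequality $i$ is *visible* from $s$ if its hyperplane meets the ellipsoid $\{s(e+q)\mid q\text{ tangent},\ \|q\|\le\Gamma\}$. Thus an invisible inequality satisfies

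$$|q_i|\le\|q\|/\Gamma\qquad\text{for all tangent }q.\tag{5.1}$$

For large $\Gamma$, such an inequality has a negligible effect on the gradient and Hessian of $F$.

A *$\Gamma$-local method* is given $m,w,M,g$ and $x^0$. At each iterate, an adversary shows it a set of triples $(i,A_i,b_i)$ that includes all visible inequalities. It has no other access to $A$ and $b$. It may remember everything, use random bits, and compute without limit. On every instance and against every adversary, it must take only short steps and stop at an approximate center.

**Theorem 5.1.** *(i) For $\Gamma\ge10^5\nu^4$, the algorithm of Section II can be run as a $\Gamma$-local method, with the bound of Theorem 2.1.*

*(ii) Let $\Gamma\ge1$ and $N_0$ be arbitrary, let $k\ge2$ be an integer, and let $m=2k^3+k-1$. For every $\Gamma$-local method there are an adversary and an equally weighted system with $m$ inequalities, dimension $k^3$, and $N^*\ge N_0$, for which the expected number of steps is at least*

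$$\tfrac1{160}\,m^{1/6}\,(N^*+\sqrt m\ln m).$$

We first bound $N^*$ by measuring the segment from $e$ to $\hat s$. Sharon and Kuhnle [12] give sharp general estimates for the lengths of such segments.

**Proposition 5.1.** *Suppose the indices are partitioned into sets $T$, where $T$ has total weight $\nu_T$ and $|\ell_i|\le h_T$ on $T$. Then $N^*\le1+6\sum_Th_T\sqrt{\nu_T}$.*

**Proof:** Let $\psi(t)=1/(1+\exp(-t))$ and $s(t)=(1-\psi(t))e+\psi(t)\hat s$ for real $t$. The derivative of $\ln s_i(t)$ is $\psi(t+\ell_i)-\psi(t)$. For $i\in T$ its absolute value is at most $\psi(t+h_T)-\psi(t-h_T)$, whose integral is $2h_T$. So the segment has length at most $2\sum_Th_T\sqrt{\nu_T}$. Each piece of length at most $1/3$ is a short step. ■

**Proof of Theorem 5.1(i):** Let $\mathcal D$ be the set shown at the current point. Solve each Newton system exactly, but with the terms $i\notin\mathcal D$ omitted, and take $\lambda^2=\sum_{i\in\mathcal D}w_ic_ip_i^2$. For $i\in\mathcal D$, the numbers $c_i$ and $y_i$ can be computed from $(A_i,b_i)$ and the stored points and directions in $x$-space. It remains to verify (2.3), which we do by induction over the systems.

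We always have $c\le4\sqrt\nu\,e$. By (5.1), the omitted terms contribute at most $4\nu^{3/2}\|q\|^2/\Gamma^2$ to $\|q\|_c^2$. So the reduced system is nonsingular, and $\lambda$ satisfies (2.3).

Let $\bar s$ be the first point of the current round, and let $r=s/\bar s$. Since $f(s)\ge f(\bar s)$, we have $\langle y,s\rangle\le1.22\nu+\langle c,\ln r\rangle$. Also $y_is_i\ge\frac34r_i$ and

$$c_i\ln r_i\le2c_i\sqrt{r_i}\le\tfrac38r_i+\tfrac83c_i^2 .$$

It follows that $\langle y,s\rangle\le90\nu^2$. This also holds in Step 4, where $y=0$. By (5.1), the residual in (2.3) is at most

$$(4\nu^{3/2}+90\nu^2)(1+\|p\|)\|q\|/\Gamma\le\delta(1+\|p\|)\|q\|.\qquad■$$

**Proof of Theorem 5.1(ii):** Let $K=k^2$ and $U\ge\max\{(\Gamma+1)^2,(3m)^4\}$. Choose $i_1,\dots,i_k$ independently and uniformly from $\{1,\dots,K\}$. The variables are $x_{ji}$, for $1\le j\le k$ and $1\le i\le K$. The inequalities are

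$$0\le x_{ji}\le U\quad(i\ne i_j),\qquad0\le x_{ji_j}\le U^k,$$

$$\sum_ix_{j+1,i}\le2K+\frac1U\sum_ix_{ji}\qquad(1\le j<k).\tag{5.2}$$

All variables start at $1$.

We first bound $N^*$. The scaled slacks of (5.2) and of the inequalities $x_{ji_j}\ge0$ never exceed $U^k$, and there are fewer than $2k$ of them. All other scaled slacks are at most $U$. Also $\ell_i\ge-\ln m\ge-\ln U$. Since $m\le3k^3$, Proposition 5.1 gives

$$N^*+\sqrt m\ln m\le21\,k^{3/2}\ln U.\tag{5.3}$$

The point with $x_{ji_j}=U^{k+1-j}$ and all other variables zero is feasible. By (2.1), $N^*\ge D\ge\ln(U^k/m)$, which exceeds $N_0$ for large $U$. By (2.1) and (2.2), every approximate center has $x_{ki_k}\ge2U/(3m)\ge\sqrt U$.

Say that a variable is *probed* once it has been at least $\sqrt U$ at some iterate. The upper bound of an unprobed variable is invisible, because the variable stays below $(\Gamma+1)\sqrt U\le U$ on the ellipsoid. The adversary shows all inequalities except these upper bounds.

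Let $t_j$ be the step at which $x_{ji_j}$ is probed, and let $t_0=0$. Up to and including step $t_j$, all variables of block $j$ are at most $U$. By (5.2), those of block $j+1$ are then at most $3K\le U^{1/4}$. Thus $t_1<\dots<t_k$, and the method cannot stop before $t_k$.

Let $n_j$ be the number of variables of block $j$ probed by step $t_j$. The logarithm of each has total variation at least $\frac14\ln U$ between steps $t_{j-1}$ and $t_j$. A short step changes $\ln s$ by at most $1$ in norm. Applying the triangle inequality to the vectors of absolute changes gives

$$t_j-t_{j-1}\ge\tfrac14\sqrt{n_j}\,\ln U.\tag{5.4}$$

Fix the random bits of the method and all hidden indices except $i_j$. Let $t(i)$ be the value of $t_j$ when $i_j=i$. The runs with $i_j=i$ and $i_j=i'$ have the same iterates up to and including the first step at which $x_{ji}$ or $x_{ji'}$ is probed. Hence, if $t(i')\le t(i)$, then $x_{ji'}$ is probed by step $t(i)$ in the run with $i_j=i$.

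So $n_j$ is at least the rank of $i_j$ when the indices are ordered by $t(\cdot)$. Consequently

$$\mathbb E\sqrt{n_j}\ge\frac1K\sum_{r=1}^K\sqrt r\ge\tfrac23k .$$

By (5.4), the expected number of steps is at least $\frac16k^2\ln U$. The same bound holds for some fixed choice of $i_1,\dots,i_k$. Now use (5.3) and $\sqrt k\ge(m/3)^{1/6}$. ■

## VI. Comparison with the Central Path

The central path from $x^0$ to $\hat x$ consists of the maximizers $s(\tau)$ of $\langle e,\ln s\rangle-\tau\langle e,s\rangle$ over $\mathcal S$, for $1\ge\tau\ge0$. The following example shows that Theorem 2.1 cannot be obtained by a better analysis of this path.

**Proposition 6.1.** *For infinitely many $m$, there are equally weighted systems with $m=O(n)$ whose central paths have length $\Omega(m^{1/4}(N^*+\sqrt m\ln m))$. There are also systems with two distinct weights whose central paths have length $\Omega(m^{1/2}(N^*+\sqrt\nu\ln\nu))$.*

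**Proof:** Let $k=2^r$ with $r\ge1$. Take a variable $x_I$ for each dyadic interval $I=[t_I,t_I+|I|)\subseteq[0,k)$ of length at least $1$. Let $I'$ denote the parent of $I$. Impose

$$0\le x_I\le U^{|I|},\qquad x_I\le2+U^{t_{I'}-t_I}x_{I'},$$

omitting the last inequality for $I=[0,k)$. Give weight $k$ to the inequalities of the unit intervals, and weight $1$ to the others. Then $m=6k-4$ and $\nu=3k^2+3k-4$. Take $U\ge(24\nu^2)^2$, and start all variables at $1$.

The inequalities of $I$ have $|\ell_i|\le3|I|\ln U$. Grouping them by $|I|$ in Proposition 5.1 gives a geometric series, and so $N^*+\sqrt\nu\ln\nu=O(k\ln U)$.

Fix $j\in\{0,\dots,k\}$, and let $\tau=U^{-j}$. The point $\tilde x_I=U^{\min\{|I|,\,(j-t_I)_+\}}$ is feasible, and its scaled slacks $\tilde s$ are at most $3U^j$. The optimality condition for $s(\tau)$ yields

$$\langle\tilde s,1/s(\tau)\rangle+\tau\langle e,s(\tau)\rangle=\nu+\tau\langle e,\tilde s\rangle\le4\nu .$$

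Thus, at this point of the path, $x_{[j-1,j)}\ge U/(4\nu)$ if $j\ge1$, and $x_{[0,k)}\le4\nu U^j$. For $j<k$, chaining the parent inequalities gives

$$x_{[j,j+1)}\le2r+U^{-j}x_{[0,k)}\le6\nu .$$

So $\ln x_{[j,j+1)}$ grows by at least $\frac12\ln U$ as $\tau$ falls from $U^{-j}$ to $U^{-j-1}$. The corresponding inequality has weight $k$. Hence the path has length at least $\frac12k^{3/2}\ln U$, which proves the second assertion.

For the first assertion, replace each unit-interval variable by $k$ copies, each with its own three inequalities of weight $1$. By symmetry the copies are equal along the path, so all the estimates are unchanged. Now $m=\nu$ and $n=k^2+k-1$. ■

## VII. A Bound in Terms of the Dimension

**Theorem 7.1.** *Suppose $w=e$. There is a randomized variant of the algorithm that, with probability at least $1-1/m$, reaches an approximate center with*

$$O\big(n^{1/6}(D+\sqrt m\ln m)\ln^2m\big)$$

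*Newton systems and short steps. After the equations $Mx=g$ are eliminated, each round needs $O(mn^2\ln m)$ additional arithmetic operations.*

This variant uses all the inequalities, and we do not claim that it is local. By Theorem 2.1 we may assume that $m$ exceeds a large absolute constant.

For each power of two $r$ with $1\le r<2m$, assign the indices independently and uniformly to $r$ groups. This is done once, at the outset. For a group $T$, let the columns of $B_T$ be a basis of the projection of $L$ onto the coordinates in $T$. Define

$$V_T(u)=-\tfrac12\ln\det\big(B_T^{\mathsf T}\,\mathrm{Diag}(\exp(-2u_T))\,B_T\big),$$

with $V_T=0$ if the projection is zero. Let $V^r$ be the sum of $V_T$ over the $r$ groups, and put

$$\sigma^r=\nabla V^r,\qquad V=\sum_rV^r/\sqrt r,\qquad\theta=\nabla V .$$

The variant uses $Q=n^{1/6}$ and $J=\lceil C_1QR\ln^2m\rceil$, where $C_1$ is a large absolute constant. The budget of a trial is $16J$ systems, and (2.5) is replaced by

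$$\eta_i=Q\Big(\frac1{\sqrt m}+\min\Big\{1,\frac{(\ln s_i)_+}R\Big\}\Big)+\frac{\theta_i(\ln s)}{24\,n^{1/3}}.\tag{7.1}$$

**Proposition 7.1.** *(i) $0\le\sigma^r\le e$, $\ 0\le\theta\le4e$, and $\|\theta\|=O(\sqrt n\ln m)$.*

*(ii) $\langle\theta(u),\xi\rangle\le V(u+\xi)-V(u)+12\sum_i\omega(\xi_i)$ for all $u$ and $\xi$.*

*(iii) Let $q\ne0$ be tangent at $s$, and let $z=|q|$. If each of the $r$ groups contains at most $\kappa$ elements of a set $I$, then*

$$\langle\sigma^r(\ln s),z\rangle\ge\frac{\|z_I\|_1^2}{\kappa\|z\|_1}.$$

**Proof:** Let $P$ be the orthogonal projector onto the range of $\mathrm{Diag}(\exp(-u_T))B_T$. Differentiation gives

$$\partial_iV_T=P_{ii},\qquad\nabla^2V_T=2P\circ P-2\,\mathrm{Diag}(P_{ii}),$$

where $\circ$ is the entrywise product. Thus $0\le\sigma^r\le e$ and $\|\sigma^r\|^2\le\sum_i\sigma^r_i\le rn$. Since $\sum_rr^{-1/2}<4$, part (i) follows.

The matrix $P\circ P$ is positive semidefinite, so all eigenvalues of $\nabla^2V$ are at least $-8$. Write $\xi=\xi'+\xi''$, where $\xi'$ contains the components of absolute value at most $1$. Use the Hessian bound along $\xi'$, and the bound $0\le\theta\le4e$ along $\xi''$. This gives

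$$V(u+\xi)-V(u)\ge\langle\theta(u),\xi\rangle-4\|\xi'\|^2-4\|\xi''\|_1 .$$

Since $\min\{t^2,|t|\}\le3\omega(t)$, we obtain (ii).

For (iii), $q_T$ lies in the range of $P$, so $P_{ii}\ge z_i^2/\|z_T\|_2^2$. Sum over the groups with $z_T\ne0$, and apply the Cauchy–Schwarz inequality three times:

$$\langle\sigma^r,z\rangle\ge\sum_T\frac{\|z_T\|_3^3}{\|z_T\|_2^2}\ge\sum_T\frac{\|z_T\|_2^2}{\|z_T\|_1}\ge\frac{(\sum_T\|z_T\|_2)^2}{\|z\|_1}\ge\frac{\|z_I\|_1^2}{\kappa\|z\|_1}.\qquad■$$

**Proof of Theorem 7.1:** For each $r$, the diagonals of the projectors can be computed in $O(mn^2)$ operations. This gives the stated cost per round.

There are at most $m^2$ nonempty sets of the form $I=\{i\mid t<a_i\le t'\}$. For each, take the power of two $r$ with $|I|\le r<2|I|$. A given group contains $\kappa$ or more elements of $I$ with probability at most $\binom{|I|}{\kappa}r^{-\kappa}\le1/\kappa!$. So there is $\kappa=O(\ln m)$ such that, with probability at least $1-1/m$, this happens for no such set and group. Assume this event.

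Let $R$ be adequate, and use the notation of Section IV. The rule (7.1) satisfies (4.1), so Proposition 4.1 applies. In particular $\Lambda_j$ decreases as long as it exceeds $W$.

We first count systems. Treat the first two terms of (7.1) as in (4.2), and the last term by Proposition 7.1(ii). The terms involving $\omega$ cancel against those in Lemma 3.1. Moreover,

$$V(u^J)-V(0)\le V(a)-V(0)=O(\sqrt n\,R\ln m).$$

Hence Step 2 uses at most $14J+O(QR\ln m)\le15J$ systems. Call a round *quiet* if it uses at most $30$ systems. At least $J/2$ rounds are quiet. We will show that only $O(QR\ln^2m)$ quiet rounds can begin with $\Lambda_j>W$, with a constant independent of $C_1$.

Put $t_0=n^{1/3}R/\sqrt m$. Since $\bar\eta\ge Q/\sqrt m$, the number of rounds with $W<\Lambda_j\le t_0$ is $O(t_0\sqrt m/Q)=O(QR)$.

The remaining values of $\Lambda_j$ lie in $O(\ln m)$ ranges $(t,2t]$ with $t_0\le t<R$. Fix one range, and let $h=t/n^{1/3}$. Cover the range by $\lceil n^{1/3}\rceil$ consecutive windows $(\tau,\tau+h]$ with $\tau\ge t$. To each window attach the set $I=\{i\mid\tau<a_i\le\tau+2h\}$. Since $\|a\|\le R$, the sizes of these sets sum to at most $2R^2/t^2$.

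Consider a quiet round with $\Lambda_j>W$ in such a window, and suppose $G_{j+1}>G_j/2$. By Proposition 4.1(ii), one of two cases occurs.

*Case 1. The indices with $a_i>\tau+2h$ have $\mu$-mass at least $3/8$.* Then Proposition 4.1(iii) gives $\bar\eta\ge\frac38Qh/R$.

*Case 2. The set $I$ has $\mu$-mass at least $3/8$.* Let $v=\hat s/s^j$. Because the round is quiet, each $v_i$ is within an absolute constant factor of $\mu_iG_{j+1}$. The vector $v-e$ is tangent at $s^j$, and $z=|v-e|$ satisfies $\|z-v\|_1\le m$. Since $G_{j+1}>40m^{3/2}$ and $m$ is large, both $\|z_I\|_1$ and $\|z\|_1$ are $\Theta(G_{j+1})$. For $|I|\le r<2|I|$, Proposition 7.1 gives

$$\langle\sigma^r,v\rangle\ge\langle\sigma^r,z\rangle-m=\Omega(G_{j+1}/\kappa).$$

As $n^{-1/3}=Q/\sqrt n$, it follows that $\bar\eta=\Omega\big(Q/(\kappa\sqrt{n|I|})\big)$.

Thus every quiet round in the window lowers $\Lambda_j$ by at least a constant times

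$$\min\big\{1,\ Qh/R,\ Q/(\kappa\sqrt{n|I|})\big\},$$

where the last term is omitted if $I$ is empty. The number of such rounds is $O(h+R/Q+\kappa h\sqrt{n|I|}/Q)$. By the Cauchy–Schwarz inequality, the numbers $\sqrt{|I|}$ sum to $O(n^{1/6}R/t)$ over the windows of the range. So the range contains

$$O\big(t+n^{1/3}R/Q+\kappa\,n^{1/3}R/Q\big)=O(QR\ln m)$$

quiet rounds, and all ranges together contain $O(QR\ln^2m)$.

For large $C_1$ this is less than $J/2$, and therefore $\Lambda_J\le W$. Lemma 4.2 and the doubling argument of Theorem 2.1 complete the proof. ■

## VIII. Linear Inequalities and Linear Programs

In this section all weights equal $1$. We use the standard reduction of strict feasibility to centering the alternative system; see, for example, [9].

**Corollary 8.1.** *Let $\mathcal L$ be a subspace of $\mathbb R^m$, $m\ge2$, that contains a vector $\bar s>0$ with $\sum_i\bar s_i\le6m$. Without knowing $\bar s$, one can find a positive vector in $\mathcal L$ with $O(m^{1/6}(\|\ln\bar s\|+\sqrt m\ln m))$ Newton systems.*

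**Proof:** We may assume $\mathcal L\ne\mathbb R^m$. Apply the algorithm to $\{t\in e+\mathcal L^\perp\mid t\ge0\}$. On this set $\bar s^{\mathsf T}t=\bar s^{\mathsf T}e\le6m$. So the set is bounded, and its center satisfies $1/m\le\hat t_i\le6m/\bar s_i$. Hence $D\le\|\ln\bar s\|+\sqrt m\ln(6m)$.

At an approximate center $t$, let $p$ be the exact projection of $e$ onto the tangent vectors. Then $(e-p)/t$ lies in $\mathcal L$, and it is positive because $\|p\|\le1/3$. ■

The next result compares this cost with that of the best primal short-step sequence for a linear program.

**Corollary 8.2.** *Let $x^0$ be an approximate analytic center of $\mathcal X$. Let $\bar c$ and $z>\min_{\mathcal X}\bar c^{\mathsf T}x$ be given. Let $N_z$ be the least number of short steps from $x^0$ to a point with $\bar c^{\mathsf T}x\le z$. Then a point of $\mathcal X$ with $\bar c^{\mathsf T}x<z$ can be found with $O(m^{1/6}(N_z+\sqrt m\ln m))$ Newton systems.*

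**Proof:** We may assume $\bar c^{\mathsf T}x^0\ge z$. One linear system gives $\zeta=\max\{\bar c^{\mathsf T}d\mid Md=0,\ \|Ad\|\le1\}>0$ and a maximizer $d$. Let

$$\mathcal L=\big\{\big(\tau b-Ax,\ (\tau z-\bar c^{\mathsf T}x)/\zeta,\ \tau\big)\ \big|\ Mx=\tau g\big\}\subseteq\mathbb R^{m+2}.$$

Any positive vector in $\mathcal L$ yields the required point $x/\tau$.

Let $x'$ be the end of an optimal sequence of short steps. Its slacks are at least $2^{-N_z}$, so $x''=x'-2^{-N_z-1}d$ is one more short step away. The slack $s''$ of $x''$ satisfies $\|\ln s''\|\le N_z+1$. By (2.1) and (2.2), it also satisfies $\sum_is_i''\le3m/2$. Finally,

$$2^{-N_z-1}\le(z-\bar c^{\mathsf T}x'')/\zeta\le\|s''-e\|\le3m .$$

Apply Corollary 8.1 with the vector $\bar s$ given by $(x,\tau)=(x'',1)$. ■

## IX. Concluding Remarks

**Nearby starting points.** For equal weights, our bounds determine the best competitive ratio of local methods over starting points with $N^*\ge\sqrt m\ln m$. We do not know whether the additive term in (1.1) can be removed.

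**The usual worst-case bound.** Theorem 2.1 does not improve the $O(\sqrt m\,L)$ iteration bound for linear programs of bit size $L$. It is useful when the slacks must grow by very different factors. Running it alongside path following attains the smaller of the two counts of Newton systems, up to a factor of two.

**Scope of the lower bound.** Theorem 5.1(ii) concerns local methods whose steps are short in the metric of $F$. It does not cover long steps, such as the line searches of [6] and [13]. We leave open whether some algorithm can center every system with a number of Newton systems within a polylogarithmic factor of $N^*+\sqrt\nu$. We also leave open whether the factor $\chi^{1/3}$ is necessary.

## References

[1] Allamigeon, X., D. Dadush, G. Loho, B. Natura, and L. A. Végh. 2022. Interior point methods are not worse than simplex. arXiv:2206.08810.

[2] Atkinson, D. S., and P. M. Vaidya. 1992. A scaling technique for finding the weighted analytic center of a polytope. **Mathematical Programming** 57, 163–192.

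[3] Censor, Y., and S. A. Zenios. 1992. Proximal minimization algorithm with D-functions. **Journal of Optimization Theory and Applications** 73, 451–464.

[4] Chen, G., and M. Teboulle. 1993. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. **SIAM Journal on Optimization** 3, 538–543.

[5] Dvurechensky, P., and Yu. Nesterov. 2024. Improved global performance guarantees of second-order methods in convex minimization. arXiv:2408.11022.

[6] Freund, R. M. 1988. Projective transformations for interior point methods, part II: analysis of an algorithm for finding the weighted center of a polyhedral system. M.I.T. Sloan Working Paper 2050-88.

[7] Lee, Y. T., and A. Sidford. 2019. Solving linear programs with sqrt(rank) linear system solves. arXiv:1910.08033.

[8] Mądry, A. 2013. Navigating central path with electrical flows: from flows to matchings, and back. **Proceedings of the 54th IEEE Symposium on Foundations of Computer Science**, 253–262.

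[9] Nesterov, Yu. 2026. Theorem of alternative for extended homogeneous linear system and its application in conic optimization. arXiv:2603.21500.

[10] Nesterov, Yu., and A. Nemirovski. 2008. Primal central paths and Riemannian distances for convex sets. **Foundations of Computational Mathematics** 8, 533–560.

[11] Nesterov, Yu., and M. J. Todd. 2002. On the Riemannian geometry defined by self-concordant barriers and interior-point methods. **Foundations of Computational Mathematics** 2, 333–361.

[12] Sharon, G., and A. Kuhnle. 2026. How inefficient is natural gradient descent? From exact optimality to $\Theta(\sqrt{\log d})$ divergence. arXiv:2610.07228.

[13] Vaidya, P. M. 1989. A locally well-behaved potential function and a simple Newton-type method for finding the center of a polytope. In N. Megiddo, ed., **Progress in Mathematical Programming**, Springer, 79–90.

[14] Vaidya, P. M. 1996. A new algorithm for minimizing convex functions over convex sets. **Mathematical Programming** 73, 291–341.
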